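\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\begin{frontmatter}

\title{Larger choice sets can be worse: divisibility conditions for\\ two-level choice designs with specified interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-level choice designs for the main effects of $n$ factors and a specified set of two factor interactions, under the multinomial logit model with equally attractive options. A design is fully efficient if its information matrix is scalar and attains the usual upper bound on the trace. If choice sets of size 3 or 4 admit such a design, then so does every size $m\not\equiv2\pmod 4$ with $3\le m\le 2^n$. We show that this upward extension fails for larger starting sizes. For every sufficiently large multiple $\nu$ of 4 we give a model, with exponentially many factors, for which a size $2\le m\le\nu^{1.01}$ admits a fully efficient design if and only if $m\equiv0,\pm1\pmod\nu$. The number of choice sets is unrestricted. The range of $m$ cannot be extended to $\nu^3/6$ when $3$ divides $\nu$. When $\nu/4$ is a prime at least 5, the equivalence holds on an explicit range exponential in $\nu$.
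\end{abstract}

\begin{keyword}
Optimal choice designs \sep Choice set size \sep Specified interactions \sep Orthogonality graph \sep Forbidden distances.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a choice experiment a respondent is offered $N$ choice sets and picks one option from each. We consider options described by $n$ factors at two levels, with $m$ distinct options in every set. Throughout, responses follow the multinomial logit model and the options are equally attractive. \cite{SB} give a full account of this setting.

\cite{BS} studied the main effects model and the model with all two factor interactions. \cite{Manna} considered models in which only specified interactions are present. He bounded the trace of the information matrix for an arbitrary set of effects, and attained the bound with a scalar matrix for $m=3$ and $m=4$ when the model contains the main effects and the two factor interactions of one specified factor. We call a design with these two properties \emph{fully efficient}. It is universally optimal by \cite{Kiefer}. \cite{CDS} treated one or two specified factors in the presence of the other two factor interactions, again for $m=3$ and $m=4$. For an arbitrary graph of specified interactions, the closest result is due to \cite{Godolphin}. She showed that regular blocks of size $2^q$ accommodate the main effects and the specified interactions exactly when the graph is $(2^q-1)$-colourable.

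How far do these results extend to other sizes? A parity argument excludes $m\equiv2\pmod 4$ as soon as one interaction is present. Apart from this, one might expect that choice sets only have to be large enough. This is so for the powers of 2 in Godolphin's theorem, and we shall see that it is so for every two factor interaction model that can be handled with $m=3$ or $m=4$.

We show that it is false in general. For each multiple $\nu\ge8$ of 4 we define a model $G_\nu$ on $\frac12\binom{\nu}{\nu/2}$ factors. Our main result, Theorem~\ref{th-main}, says that for all sufficiently large $\nu$, a size $2\le m\le\nu^{1.01}$ admits a fully efficient design for $G_\nu$ if and only if $m\equiv0,\pm1\pmod\nu$. These are just the sizes obtained by merging sets of size $\nu$ and adding or deleting at most one option. In particular, every design with $\nu+4$ options per set is strictly worse, per choice set, than the best design with $\nu$ options. The exponent $1.01$ cannot be replaced by 3. When $\nu=4p$ with $p\ge5$ prime, the equivalence holds up to about $\sqrt3\,(27/16)^p$, and it fails at $\binom{4p}{p}$.

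The graph $G_\nu$ is a subgraph of the orthogonality graph, whose colourings were studied by \cite{FR} and \cite{GN}. The prime case is a short application of the method of \cite{FW}, in the rank form used by \cite{Haviv}. That method depends on $\nu$ having a large prime factor. For general $\nu$ we prove a rigidity theorem: a map that preserves orthogonality, from balanced $\pm1$ vectors of length $\nu$ to $\pm1$ vectors of length at most $2\nu^{1.01}$, exists for large $\nu$ only if $\nu$ divides the new length. This is a discrete relative of the theorem of \cite{Uhlhorn} on bijections of rays that preserve orthogonality, and to our knowledge it is new.

Section 2 characterizes the sizes that admit a fully efficient design and deals with $m=3,4$. Section 3 defines $G_\nu$ and gives the constructions. The non-existence results are proved in Section 4 for $\nu=4p$ and in Section 5 for all large $\nu$. Section 6 discusses their scope.

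\section{Notation, information matrix and efficient sizes}

Code the levels as $\pm1$, so that an option is a vector $T\in\{\pm1\}^n$. A model is a graph $G$ on the $n$ factors, which we always assume to have at least one edge. Its set $F$ of effects consists of all main effects $F_h$ and the interactions $F_{hk}$ for the edges $hk$. All other effects are zero. Put $Q=|F|$, and let $v(T)\in\{\pm1\}^Q$ have entry $T(h)$ for $F_h$ and $T(h)T(k)$ for $F_{hk}$. In the normalization of \cite{Manna}, a design $d=\{S_1,\ldots,S_N\}$ has information matrix
\begin{equation}\label{eq-C}
C=\frac1{2^nN}\sum_{i=1}^N\Big\{\frac1m\sum_{T\in S_i}v(T)v(T)'-\bar v_i\bar v_i'\Big\},
\qquad \bar v_i=\frac1m\sum_{T\in S_i}v(T).
\end{equation}
Thus $C$ measures information per choice set. The $i$-th summand has trace $Q-\bar v_i'\bar v_i$, which gives the bound in Lemma 2.2 of that paper:
\begin{equation}\label{eq-bound}
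\tr(C)\le\begin{cases}Q/2^n&\text{for $m$ even},\\ Q(m^2-1)/(2^nm^2)&\text{for $m$ odd}.\end{cases}
\end{equation}
A design is \emph{fully efficient} if $C$ is a multiple of the identity and equality holds in (\ref{eq-bound}). An integer $m\ge2$ is an \emph{efficient size} for $G$ if a fully efficient design with sets of size $m$ exists for some $N$.

Write a choice set as an $m\times n$ matrix $U=(f_1,\ldots,f_n)$ whose rows are its distinct options. We call the set \emph{balanced for $G$} if $|\one'f_h|\le1$ for every factor $h$ and $|f_h'f_k|\le1$ for every edge $hk$. For even $m$ all these numbers are then zero.

\begin{lemma}\label{lem-one}
A size $m$ is efficient for $G$ if and only if some choice set of size $m$ is balanced for $G$. In that case there is a fully efficient design with at most $4n^2$ choice sets. Otherwise (\ref{eq-bound}) is strict for every design with sets of size $m$.
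\end{lemma}

\begin{proof}
Equality in (\ref{eq-bound}) holds exactly when every choice set is balanced. This proves necessity and the last statement.

Conversely, let $S$ be balanced. Take a subgroup $\Gamma$ of $\{\pm1\}^n$ which is an orthogonal array of strength $\min(4,n)$. Duals of double-error-correcting BCH codes give one with $|\Gamma|\le4n^2$ \citep{HSS}. Consider the translates $g\circ S$, $g\in\Gamma$, where $\circ$ is the entrywise product. Translation by $g$ multiplies the $(q,q')$ entry of a summand in (\ref{eq-C}) by $v_q(g)v_{q'}(g)$. This equals 1 for $q=q'$. Otherwise it is a product of between one and four distinct coordinates of $g$, and it averages to zero over $\Gamma$. Hence the translates form a fully efficient design. All distinct translates occur equally often, so we may keep one copy of each.
\end{proof}

\begin{lemma}\label{lem-parity}
Suppose that a choice set of size $m$ is balanced for $G$. Then $m\equiv\theta\pmod4$ with $\theta\in\{0,1,-1\}$. After changing the signs of some columns, $\one'f_h=|\theta|$ for every $h$ and $f_h'f_k=\theta$ for every edge $hk$.
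\end{lemma}

\begin{proof}
For an edge $hk$, the number
\[
(\one+f_h)'(\one+f_k)=m+\one'f_h+\one'f_k+f_h'f_k
\]
is divisible by 4. For even $m$ it equals $m$. For odd $m$, choose the signs so that all column sums are 1. Then $f_h'f_k\equiv-m-2\equiv m\pmod4$.
\end{proof}

The next result extends the sizes 3 and 4 to all sizes allowed by parity. Its colouring construction is that of \cite{Godolphin}.

\begin{theorem}\label{th-small}
Size 3 is efficient for $G$ if and only if size 4 is, and this holds if and only if $G$ is 3-colourable. The efficient sizes are then exactly the $m\not\equiv2\pmod4$ with $3\le m\le2^n$.
\end{theorem}

\begin{proof}
For $m=3$ or $4$ there are, up to sign, only three columns with $|\one'f|\le1$. Adjacent factors need different ones, so a balanced set gives a 3-colouring.

Conversely, assign the columns $(1,1,-1,-1)'$, $(1,-1,1,-1)'$ and $(1,-1,-1,1)'$ to the three colours. As $G$ has an edge, the rows are distinct. They form a subgroup of order 4, and every coset is balanced. Unions of cosets give all multiples of 4 up to $2^n$, and adding or deleting one option gives the odd sizes. Lemmas~\ref{lem-one} and \ref{lem-parity} complete the proof.
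\end{proof}

\begin{exmp}
Let $G$ be the complete graph on four factors. Sizes $2,3,4$ and $6$ are not efficient. Size 5 is, because the set $(0000,0111,1011,1101,1110)$, with 0 written for $-1$, is balanced.
\end{exmp}

\begin{remark}
We do not use the constructions of \cite{Manna} for interactions of all orders. Theorem 4.1 there has $Q=2^{n-1}+n-1$, $m=4$ and $N<2n$. Since (\ref{eq-C}) has rank at most $N(m-1)$, that theorem cannot hold for $n\ge6$.
\end{remark}

\section{Fully efficient designs for the model $G_\nu$}

Let $\nu\ge8$ be a multiple of 4, and put
\[
V=\{x\in\{\pm1\}^\nu:\one'x=0\}.
\]
The model $G_\nu$ has one factor for each $x\in V$ with $x_1=1$, so $n=\frac12\binom\nu{\nu/2}$. The interaction of the factors $x$ and $y$ is specified when $x'y=0$. This is the natural model to test. By Lemma~\ref{lem-one}, every graph for which $\nu$ is efficient has a homomorphism to $G_\nu$.

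\begin{theorem}\label{th-construct}
For $1\le k\le n$, the sizes $k\nu-1$, $k\nu$ and $k\nu+1$ are efficient for $G_\nu$.
\end{theorem}

\begin{proof}
Let $T_j$ be the option in which the factor $x$ has level $x_j$. For $j\ne j'$, the options $T_j$ and $T_{j'}$ differ in $\binom{\nu-2}{\nu/2-1}>2$ factors. In $S=\{T_1,\ldots,T_\nu\}$ the column of the factor $x$ is $x$ itself, so $S$ is balanced.

Obtain $S^{(r)}$ from $S$ by switching the levels of the $r$-th factor. The sets $S,S^{(1)},\ldots,S^{(k)}$ are balanced and pairwise disjoint. Hence $S^{(1)}\cup\cdots\cup S^{(k)}$ is a balanced set of size $k\nu$. It stays balanced if one option is deleted or if $T_1$ is added. Now apply Lemma~\ref{lem-one}.
\end{proof}

A second construction shows that other sizes can occur.

\begin{theorem}\label{th-product}
Let $p$ be an odd prime dividing $\nu$. Then $\binom\nu p$ is an efficient size for $G_\nu$, and $\binom\nu p\not\equiv0,\pm1\pmod\nu$.
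\end{theorem}

\begin{proof}
For $I\subseteq\{1,\ldots,\nu\}$ write $x^I=\prod_{j\in I}x_j$. For each $I$ of size $p$, take the option in which the factor $x$ has level $x^I$. If $z\in V$, then $\sum_{|I|=p}z^I$ is the coefficient of $t^p$ in $(1-t^2)^{\nu/2}$, which is zero. Taking $z=x$ for a factor and $z=x\circ y$ for an edge gives balance.

To see that the options are distinct, let $J$ be the symmetric difference of two different $p$-sets. Its size is even, positive and less than $\nu$. Interchanging unequal coordinates of $x\in V$, one in $J$ and one outside, changes the sign of $x^J$. Also $(-x)^J=x^J$. So some factor $x$ has $x^J=-1$.

Finally, $\binom\nu p=\frac\nu p\binom{\nu-1}{p-1}$ and $\binom{\nu-1}{p-1}\equiv1\pmod p$. Thus $\binom\nu p$ is even and is not divisible by $\nu$.
\end{proof}

\section{Efficient sizes for $G_\nu$ when $\nu/4$ is prime}

For a prime $p\ge5$, put
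\[
b_p=\binom{4p-1}{2p-1}\Big/\binom{4p-1}{p-1}=2\binom{3p}{p}\Big/\binom{2p}{p}.
\]
Stirling's formula gives $b_p\sim\sqrt3\,(27/16)^p$. The following lemma is a case of Lemma 2.2 and Proposition 4.5 of \cite{Haviv}, which build on \cite{FW}. We include the short proof.

\begin{lemma}\label{lem-FW}
Let $K$ be a matrix over $GF(p)$ indexed by the factors of $G_{4p}$, with non-zero diagonal entries and with $K_{xy}=0$ on all edges. Then $K$ has rank at least $b_p$.
\end{lemma}

\begin{proof}
Let $J_x=\{j\ge2:x_j=1\}$, a set of size $2p-1$. The factors $x,y$ are adjacent exactly when $|J_x\cap J_y|=p-1$. Put $Y_{xy}=\binom{|J_x\cap J_y|}{p-1}$. This counts the common $(p-1)$-subsets of $J_x$ and $J_y$, so $Y$ has rank at most $\binom{4p-1}{p-1}$ over $GF(p)$.

For $0\le i\le2p-1$, the number $\binom i{p-1}$ is non-zero modulo $p$ exactly for $i=p-1$ and $i=2p-1$. Therefore $K\circ Y$ is diagonal and non-singular, of order $\binom{4p-1}{2p-1}$. The rank of an entrywise product is at most the product of the ranks, and the result follows.
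\end{proof}

\begin{theorem}\label{th-prime}
Let $\nu=4p$ with $p\ge5$ prime, and let $m\ge2$. Suppose that $m<b_p$, or that $m$ is even and $m<b_p+1$. Then $m$ is efficient for $G_\nu$ if and only if $m\equiv0,\pm1\pmod\nu$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th-construct}, as $b_p\le n$. For necessity, take a balanced set $U$ signed as in Lemma~\ref{lem-parity}, and put
\begin{equation}\label{eq-K}
K=U'(I-\theta\one\one')U.
\end{equation}
Then $K_{xy}=f_x'f_y-\theta$ is zero on edges and equals $m-\theta$ on the diagonal. The rank of $K$ over $GF(p)$ is at most $m$. For even $m$ it is at most $m-1$, because $\one'U=0$. So the rank is less than $b_p$, and Lemma~\ref{lem-FW} forces $p\mid m-\theta$. Since also $4\mid m-\theta$, we have $m\equiv\theta\pmod\nu$.
\end{proof}

\begin{exmp}
For $p=5$ we have $n=92378$ and $b_5=23\frac56$. Thus $G_{20}$ has a fully efficient design with sets of size 20 and none with sets of size 24. Table~\ref{tb-1} gives further cases.
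\end{exmp}

\begin{table}[ht]
\caption{Efficient sizes for $G_\nu$ given by Theorem~\ref{th-prime}.}\label{tb-1}
\centering
\begin{tabular}{|c|c|l|}
\hline
$\nu$&Range&All efficient sizes in the range\\
\hline
20&$m\le24$&$19,\ 20,\ 21$\\
28&$m\le68$&$27,\ 28,\ 29,\ 55,\ 56,\ 57$\\
44&$m\le548$&$44k,\ 44k\pm1\quad(1\le k\le12)$\\
52&$m\le1562$&$52k,\ 52k\pm1\quad(1\le k\le30)$\\
\hline
\end{tabular}
\end{table}

Gaps also occur when the number of factors is only linear in the set size.

\begin{corollary}\label{cor-join}
For every power $t$ of 2 there is a model with $92378\,t$ factors for which $20t$ is efficient, while every efficient size $m<b_5t$ satisfies $m\equiv0,\pm1\pmod{20}$.
\end{corollary}

\begin{proof}
Take $t$ copies of $G_{20}$ and specify all interactions between different copies. Let $h_1=\one,h_2,\ldots,h_t$ be the columns of a Hadamard matrix of order $t$. Give the factor $x$ of the $r$-th copy the column $h_r\otimes x$. These columns sum to zero and are orthogonal on edges. The row indexed by $(i,j)$ has entries $h_r(i)x_j$. Its entries for the first copy determine $j$, and the others then determine $i$. So the rows are distinct and $20t$ is efficient.

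For any balanced set, the matrix (\ref{eq-K}) is block diagonal with $t$ blocks. Unless $5\mid m-\theta$, each block has rank at least $b_5$ over $GF(5)$, which gives $m\ge b_5t$.
\end{proof}

\section{Efficient sizes for $G_\nu$ for all large $\nu$}

We now remove the arithmetic assumption on $\nu$. The main step is the following statement, in which $f$ is not assumed to have any algebraic structure.

\begin{theorem}\label{th-rigid}
There is a constant $\nu_0$ with the following property. Let $\nu\ge\nu_0$ be a multiple of 4 and let $1\le\ell\le2\nu^{1.01}$. If a map $f:V\to\{\pm1\}^\ell$ satisfies $f(x)'f(y)=0$ whenever $x'y=0$, then $\nu$ divides $\ell$.
\end{theorem}

We first show that $f$ is close to a linear map on a large subset of $V$. Next, on a smaller subset, each coordinate of $f$ is shown to be constant or to copy a coordinate of $x$ up to sign. A theorem on forbidden distances then determines the number of copies.

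Throughout this section $\nu$ is large and all implied constants are absolute. We write $a\lesssim b$ for $a\le c(\log\nu)^cb$ with a constant $c$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_{\HS}$ is the Frobenius norm. Expectation over uniform $x\in V$ is denoted by $\E$, and over uniform $x\in\{\pm1\}^\nu$ by $\E_0$. The density of a set is its proportion of the whole cube. The density $\delta$ of $V$ is at least $(2\nu)^{-1/2}$.

We use four known results.

\begin{description}
\item[(P1)] \emph{Matrix Khintchine inequality} \citep{LP,Buchholz}. For real $r\times s$ matrices $Z_a$ and even $q\ge2$,
\[
\Big(\E_0\Big\|\sum_ax_aZ_a\Big\|^q\Big)^{1/q}\le\sqrt q\,(r+s)^{1/q}
\max\Big\{\Big\|\sum_aZ_aZ_a'\Big\|,\Big\|\sum_aZ_a'Z_a\Big\|\Big\}^{1/2}.
\]

\item[(P2)] \emph{Concentration} (\citealp{Talagrand}; see \citealp[Theorem 2.1.13]{Tao}). There is a constant $c$ such that, for every convex $L$-Lipschitz function $\phi$ on $\mathbb R^\nu$ and every $t>0$, the set of $x\in\{\pm1\}^\nu$ with $|\phi(x)-\E_0\phi|>t$ has density at most $c\exp(-t^2/(cL^2))$. In particular, $\phi$ has variance $O(L^2)$.

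\item[(P3)] \emph{The theorem of \cite{FKN}} (see \citealp[Section 2.5]{OD}). There is a constant $c$ such that, for every $h:\{\pm1\}^\nu\to\{\pm1\}$ and $a\in\mathbb R^\nu$, some index $j$ and sign $\xi$ satisfy $\E_0(h(x)-\xi x_j)^2\le c\,\E_0(h(x)-a'x)^2$.

\item[(P4)] \emph{Forbidden distances} (\citealp{FR}; see \citealp[Theorem 2]{KL}). There is a constant $\kappa>0$ such that, for large $r$ and every even $t$ with $0.1r<t<0.9r$, each subset of $\{\pm1\}^r$ of density at least $e^{-\kappa r}$ contains two points at Hamming distance $t$.
\end{description}

The first lemma is the usual iteration of (P1), an idea of \cite{HP}, transferred to $V$.

\begin{lemma}\label{lem-chaos}
Let $r,s\le\nu^3$.

(i) Let $Z_{ab}=Z_{ba}$, $1\le a,b\le\nu$, be $r\times s$ matrices, and let $(Z_{ab})$ be the block matrix that they form. Then
\[
\E\Big\|\sum_{a\ne b}x_ax_bZ_{ab}\Big\|^2\lesssim
\max\Big\{\Big\|\sum_{a,b}Z_{ab}Z_{ab}'\Big\|,\ \Big\|\sum_{a,b}Z_{ab}'Z_{ab}\Big\|,\ \|(Z_{ab})\|^2\Big\}.
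\]

(ii) Every $\phi:V\to\mathbb R^r$ satisfies $\sum_{a\ne b}\|\E\,x_ax_b\phi(x)\|^2\lesssim\E\|\phi(x)\|^2$.
\end{lemma}

\begin{proof}
(i) Denote the maximum by $\sigma^2$ and the random sum by $Z(x)$. Let $q$ be the least even integer exceeding $\log\nu$. The matrix $Z(x)$ is four times the average, over all $I\subseteq\{1,\ldots,\nu\}$, of $\sum_{a\in I,\,b\notin I}x_ax_bZ_{ab}$.

Fix $I$ and apply (P1) to the variables $x_a$, $a\in I$, with the others held fixed. The resulting bound is
\[
O(\sqrt q)\Big(\Big\|\sum_{b\notin I}x_bX_b\Big\|+\Big\|\sum_{b\notin I}x_bY_b\Big\|\Big),
\]
where $X_b$ is the block row and $Y_b$ the block column with blocks $Z_{ab}$, $a\in I$. Apply (P1) to each of these two sums. The matrices $\sum X_bX_b'$ and $\sum Y_b'Y_b$ are partial sums of $\sum Z_{ab}Z_{ab}'$ and $\sum Z_{ab}'Z_{ab}$. The norms of $\sum X_b'X_b$ and $\sum Y_bY_b'$ are squared norms of submatrices of $(Z_{ab})$. So all four norms are at most $\sigma^2$. The dimension factors are at most $(2\nu^4)^{1/q}=O(1)$. Hence $(\E_0\|Z(x)\|^q)^{1/q}=O(q\sigma)$, and
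\[
\E\|Z(x)\|^2\le\big(\delta^{-1}\E_0\|Z(x)\|^q\big)^{2/q}\lesssim\sigma^2.
\]

(ii) Put $z_{ab}=\E\,x_ax_b\phi(x)$ for $a\ne b$, $z_{aa}=0$, and $\gamma=\sum\|z_{ab}\|^2$. For these column vectors $\sigma^2\le\gamma$. Since $\gamma=\E\,\phi(x)'\sum x_ax_bz_{ab}$, the Cauchy--Schwarz inequality and (i) give $\gamma^2\lesssim\gamma\,\E\|\phi\|^2$.
\end{proof}

Now let $f$ be as in Theorem~\ref{th-rigid}. Put $u(x)=f(x)/\sqrt\ell$ and $P(x)=u(x)u(x)'$, and define
\[
R=\E P(x),\qquad R_{ab}=\E\,x_ax_bP(x)\ \ (a\ne b),\qquad R_{aa}=0,\qquad M(x)=\sum_{a,b}x_ax_bR_{ab}.
\]

\begin{lemma}\label{lem-spectral}
We have
\begin{equation}\label{eq-eigen}
\E\|2(\nu-1)Ru(x)-M(x)u(x)\|^2=O(1/\nu).
\end{equation}
Moreover, for every unit vector $v\in\mathbb R^\ell$,
\begin{equation}\label{eq-small}
\sum_{a,b}\|R_{ab}\|_{\HS}^2\lesssim1,\qquad\sum_{a,b}\|R_{ab}v\|^2\lesssim\nu^{-1/2}.
\end{equation}
\end{lemma}

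\begin{proof}
Expand the function $\omega=\delta^{-1}1_V$ on the cube as $\omega(z)=\sum_I\lambda_{|I|}z^I$. Here $\lambda_{|I|}=\E z^I$. By symmetry, $\binom\nu k\lambda_k$ is the coefficient of $t^k$ in $(1-t^2)^{\nu/2}$. Thus $\lambda_k=0$ for odd $k$, $\lambda_k=\lambda_{\nu-k}$, and $\lambda_{k+2}/\lambda_k=-(k+1)/(\nu-k-1)$ for even $k<\nu$. It follows that
\[
\lambda_0=1,\qquad\lambda_2=-\frac1{\nu-1},\qquad
|\lambda_k|\le\lambda_4=\frac3{(\nu-1)(\nu-3)}\quad(3\le k\le\nu-3).
\]
Let $\omega_*$ be the part of the expansion with $3\le|I|\le\nu-3$. For $x,y\in V$ the coordinates of $x\circ y$ have product 1, so complementary sets $I$ give equal terms. Therefore
\[
\omega(x\circ y)=2-\frac1{\nu-1}\sum_{a\ne b}x_ax_by_ay_b+\omega_*(x\circ y).
\]
The left side is zero unless $x'y=0$, and in that case $P(y)u(x)=0$. Multiplying by $P(y)u(x)$ and averaging over $y\in V$ gives
\[
0=2Ru(x)-\frac{M(x)u(x)}{\nu-1}+\Delta(x)u(x),\qquad\Delta(x)=\E_y\,\omega_*(x\circ y)P(y).
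\]
On the cube, $\Delta$ is the convolution of $\omega_*$ with $\delta^{-1}1_VP$. Since $\|P(y)\|_{\HS}=1$, Parseval's identity gives $\E_0\|\Delta\|_{\HS}^2\le\lambda_4^2/\delta$. Hence $\E\|\Delta\|_{\HS}^2\le\lambda_4^2/\delta^2=O(\nu^{-3})$, which proves (\ref{eq-eigen}).

The first bound in (\ref{eq-small}) is Lemma~\ref{lem-chaos}(ii) for $P$, regarded as a vector of length $\ell^2\le\nu^3$. Taking the inner product with $u(x)$ in (\ref{eq-eigen}) and averaging gives
\[
2(\nu-1)\|R\|_{\HS}^2=\sum_{a,b}\|R_{ab}\|_{\HS}^2+O(\nu^{-1/2})\lesssim1.
\]
So $\E\|P(x)v\|^2=v'Rv\lesssim\nu^{-1/2}$. Lemma~\ref{lem-chaos}(ii) for $P(x)v$ now gives the second bound.
\end{proof}

From now on, $\varepsilon=\nu^{-0.015}$.

\begin{lemma}\label{lem-linear}
There are a set $D\subseteq V$ of density at least $\exp(-\nu^{0.13})$ and an $\ell\times\nu$ matrix $A$ with $\|A\|\le\nu^{-0.083}$ such that $\|u(x)-Ax\|\le\varepsilon$ for all $x\in D$.
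\end{lemma}

\begin{proof}
The block matrix $(R_{ab})$ is symmetric. Let $\mu_1,\ldots,\mu_k$ be its eigenvalues of absolute value greater than $\nu^{-1/16}$. By (\ref{eq-small}), $k\lesssim\nu^{1/8}$ and $|\mu_r|\lesssim1$. Take corresponding orthonormal eigenvectors, and arrange the $\nu$ blocks of the $r$-th one as the columns of an $\ell\times\nu$ matrix $A_r$. With $e_a$ denoting the coordinate vectors,
\[
\|A_r\|_{\HS}=1,\qquad\mu_rA_re_a=\sum_bR_{ab}A_re_b.
\]
For unit vectors $v\in\mathbb R^\ell$ and $z\in\mathbb R^\nu$, the Cauchy--Schwarz inequality gives
\[
|\mu_rv'A_rz|=\Big|\sum_{a,b}(R_{ab}v)'(z_aA_re_b)\Big|\le\Big(\sum_{a,b}\|R_{ab}v\|^2\Big)^{1/2}\lesssim\nu^{-1/4}.
\]
Consequently
\begin{equation}\label{eq-beta}
\beta:=\sum_{r=1}^k|\mu_r|\,\|A_r\|\lesssim\nu^{-1/8}.
\end{equation}

\medskip\noindent
Claim: $\E\big\|M(x)-2\sum_r\mu_r(A_rx)(A_rx)'\big\|^2\lesssim\nu^{-1/8}$.
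\medskip

Put $B_{ab}=\sum_r\mu_r(A_re_a)(A_re_b)'$ and $Z_{ab}=R_{ab}-B_{ab}-B_{ba}$. Then $Z_{ab}=Z_{ba}=Z_{ab}'$, and the matrix in the claim is $\sum_{a,b}x_ax_bZ_{ab}$. The terms with $a=b$ add up to $-2\sum_r\mu_rA_rA_r'$, which has norm at most $2\beta$. For the other terms we use Lemma~\ref{lem-chaos}(i).

By the choice of the $\mu_r$, we have $\|(R_{ab}-B_{ab})\|\le\nu^{-1/16}$. The block matrix whose $(a,b)$ block is $(A_re_b)(A_re_a)'$ acts on $\ell\times\nu$ matrices by $X\mapsto A_rX'A_r$. Its norm is therefore at most $\|A_r\|^2\le\|A_r\|$. Hence
\[
\|(Z_{ab})\|\le\nu^{-1/16}+\beta.
\]
For a unit vector $v$ we have $\sum_{a,b}\|(A_re_a)(A_re_b)'v\|^2=\|A_r'v\|^2\le\|A_r\|^2$. The triangle inequality and (\ref{eq-small}) then give
\[
\Big\|\sum_{a,b}Z_{ab}^2\Big\|^{1/2}=\max_{\|v\|=1}\Big(\sum_{a,b}\|Z_{ab}v\|^2\Big)^{1/2}\lesssim\nu^{-1/4}+\beta.
\]
Together with (\ref{eq-beta}), these bounds prove the claim.

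Put $g_r(x)=\mu_ru(x)'A_rx$. By the claim and (\ref{eq-eigen}),
\[
(\nu-1)Ru(x)=\sum_rg_r(x)A_rx+\rho(x),\qquad\E\|\rho(x)\|^2\lesssim\nu^{-1/8}.
\]
Let $\tau=\nu^{-1/24}$, and let $\Pi$ be the orthogonal projection onto the eigenspaces of $(\nu-1)R$ with eigenvalues at least $\tau$. Choose $H$ with $(\nu-1)HR=\Pi$ and $\|H\|\le1/\tau$. Put $A(x)=\sum_rg_r(x)HA_r$. Then
\[
u(x)-A(x)x=(I-\Pi)u(x)+H\rho(x).
\]
As $\E\|(I-\Pi)u(x)\|^2=\tr((I-\Pi)R)\le\ell\tau/(\nu-1)$, we obtain
\[
\E\|u(x)-A(x)x\|^2\lesssim\nu^{0.01-1/24}+\nu^{1/12-1/8}.
\]
This expectation is therefore $o(\varepsilon^2)$. Also $\E xx'=(\nu I-\one\one')/(\nu-1)$ has norm at most 2, so $\E|g_r(x)|\le\sqrt2\,|\mu_r|$. Thus
\[
\E\|A(x)\|\le\sqrt2\,\beta/\tau\lesssim\nu^{-1/12}.
\]
By Markov's inequality, at least half of the $x\in V$ satisfy both $\|u(x)-A(x)x\|\le\varepsilon/2$ and $\|A(x)\|\le\nu^{-0.083}$.

Classify these $x$ by the integers $\lfloor\nu^2g_r(x)\rfloor$, $1\le r\le k$. Since $|g_r(x)|\lesssim\sqrt\nu$, there are at most $\exp(O(k\log\nu))$ classes. The largest class $D$ therefore has density at least $\exp(-\nu^{0.13})$. Fix $x^*\in D$ and put $A=A(x^*)$. For $x\in D$,
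\[
\|(A(x)-A)x\|\le k\nu^{-2}\tau^{-1}\sqrt\nu\le\varepsilon/2,
\]
and the lemma follows.
\end{proof}

We now use the fact that the entries of $f$ are $\pm1$ to pass from an approximation to an exact formula.

\begin{lemma}\label{lem-exact}
There are a set $D^*\subseteq V$ of density $e^{-o(\nu)}$ and integers $w_1,\ldots,w_\nu\ge0$ such that, for all $x,y\in D^*$, the Hamming distance between $f(x)$ and $f(y)$ equals $\sum_{j:\,x_j\ne y_j}w_j$.
\end{lemma}

\begin{proof}
Take $D$ and $A$ from Lemma~\ref{lem-linear}. We have $\varepsilon^2/\|A\|^2\ge\nu^{0.136}$, while $D$ has density at least $\exp(-\nu^{0.13})$. So (P2) has the following consequence.
\begin{itemize}
\item[($*$)] A convex function $\phi$ with Lipschitz constant at most $3\|A\|$ satisfies $|\phi(x)-\E_0\phi|\le\varepsilon$ for at least half of the $x\in D$.
\end{itemize}

Apply ($*$) to $\|Ax\|$ and to $\ell^{-1/2}\|Ax\|_1$, where $\|\cdot\|_1$ is the sum of absolute values. Both functions are within $\varepsilon$ of 1 on $D$, because $\|u(x)\|=\ell^{-1/2}\|u(x)\|_1=1$. Hence both have mean $1+O(\varepsilon)$ on the cube. The variance bound in (P2) then gives $\E_0\|Ax\|^2=1+O(\varepsilon)$. Let $L=\sqrt\ell\,A$ have rows $a_1',\ldots,a_\ell'$. We find
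\[
\sum_{i=1}^\ell\E_0(|a_i'x|-1)^2=\ell\big(\E_0\|Ax\|^2-2\ell^{-1/2}\E_0\|Ax\|_1+1\big)=O(\varepsilon\ell).
\]
Apply (P3) to the sign of $a_i'x$, taken as 1 when $a_i'x=0$. By the triangle inequality there are an index $j$ and a sign $\xi$ with
\[
\|a_i-\xi e_j\|^2=\E_0(a_i'x-\xi x_j)^2=O\big(\E_0(|a_i'x|-1)^2\big).
\]
Thus some matrix $W$ whose rows are signed coordinate vectors satisfies $\|L-W\|_{\HS}^2=O(\varepsilon\ell)$.

Replace by zero every column of $W$ whose length exceeds $2\|L\|$. This does not increase $\|L-W\|_{\HS}$, since each column of $L$ has length at most $\|L\|$. The columns of $W$ have disjoint supports, so now $\|W\|\le2\|L\|$. We may therefore apply ($*$) to $\ell^{-1/2}\|(L-W)x\|$, whose mean is at most $\ell^{-1/2}\|L-W\|_{\HS}=O(\sqrt\varepsilon)$. For at least half of the $x\in D$ this gives
\[
\|f(x)-Wx\|^2=O(\varepsilon\ell)=O(\nu^{0.995}).
\]

The entries of $f(x)-Wx$ lie in $\{0,\pm1,\pm2\}$, and for these $x$ only $O(\nu^{0.995})$ of them are non-zero. There are at most $(5\ell)^{O(\nu^{0.995})}=e^{o(\nu)}$ such vectors. Hence $f(x)-Wx$ is constant on a set $D^*\subseteq D$ of density $e^{-o(\nu)}$. Let $w_j$ be the number of non-zero entries in column $j$ of $W$. For $x,y\in D^*$,
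\[
\|f(x)-f(y)\|^2=\|W(x-y)\|^2=4\sum_{j:\,x_j\ne y_j}w_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-rigid}]
Take $D^*$ and the $w_j$ from Lemma~\ref{lem-exact}, and number the coordinates so that $w_1\le\cdots\le w_\nu$. Put $s=\lfloor\nu/8\rfloor$, and let $I$ be any set of $\nu/2+s$ coordinates. By averaging, the coordinates outside $I$ can be fixed so that the corresponding part of $D^*$ has density $e^{-o(\nu)}$ in $\{\pm1\}^I$.

The number $\nu/2$ is even and equals $(0.8+o(1))|I|$. By (P4) there are $x,y\in D^*$ which differ exactly on a set $J\subseteq I$ of size $\nu/2$. Then $x'y=0$, so $f(x)'f(y)=0$, and hence
\[
\sum_{j\in J}w_j=\ell/2.
\]
Use this once with $I$ the first $\nu/2+s$ coordinates and once with $I$ the last $\nu/2+s$. With $t=\nu/2-2s\ge1$, we obtain
\[
\frac\ell2\le\sum_{j=s+1}^{s+\nu/2}w_j\le\sum_{j=s+1}^{s+\nu/2}w_{j+t}\le\frac\ell2.
\]
Equality holds throughout. Therefore $w_j=w_{j+t}$, and so $w_j=w_{j+1}$, for $s<j\le s+\nu/2$. The first sum is thus $(\nu/2)w_{s+1}$, which gives $\ell=\nu w_{s+1}$.
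\end{proof}

\begin{theorem}\label{th-main}
Let $\nu$ be a sufficiently large multiple of 4, and let $2\le m\le\nu^{1.01}$. Then $m$ is an efficient size for $G_\nu$ if and only if $m\equiv0,\pm1\pmod\nu$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th-construct}. If $m$ is efficient, Lemmas~\ref{lem-one} and \ref{lem-parity} give columns $f_x\in\{\pm1\}^m$ with $f_x'f_y=\theta$ on all edges. For $x\in V$ with $x_1=1$, put
\[
f(x)=f(-x)=\begin{cases}
f_x&\text{if }\theta=0,\\
(f_x',1)'&\text{if }\theta=-1,\\
(f_x',x_2,\ldots,x_\nu)'&\text{if }\theta=1.
\end{cases}
\]
On an edge, $\sum_{j\ge2}x_jy_j=-1$. So in each case $f(x)'f(y)=0$ whenever $x'y=0$. The lengths are $m$, $m+1$ and $m+\nu-1$ respectively, all at most $2\nu^{1.01}$. Theorem~\ref{th-rigid} gives $m\equiv\theta\pmod\nu$.
\end{proof}

\begin{corollary}\label{cor-worse}
Let $\nu$ and $m$ satisfy the hypotheses of Theorem~\ref{th-prime} or of Theorem~\ref{th-main}, and suppose that $\nu\nmid m$. For the model $G_\nu$, every design with sets of size $m$ is strictly worse than a fully efficient design with sets of size $\nu$, under each of the $A$-, $D$- and $E$-criteria applied to (\ref{eq-C}).
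\end{corollary}

\begin{proof}
The design of size $\nu$ has $C=2^{-n}I$. A design of size $m$ has $\tr(C)<Q/2^n$. For odd $m$ this follows from (\ref{eq-bound}), and for even $m$ from the relevant theorem and Lemma~\ref{lem-one}. The harmonic mean, the geometric mean and the minimum of its eigenvalues are therefore all below $2^{-n}$.
\end{proof}

\section{Discussion}

For two factor interaction models, the results for sets of size 3 and 4 extend to exactly the 3-colourable graphs, and for these graphs to all sizes up to $2^n$ that parity allows. For general graphs, a large efficient size $\nu\equiv0\pmod4$ guarantees no size up to $\nu^{1.01}$ beyond its multiples and their two neighbours. Increasing the number of choice sets or using non-regular sets does not change this.

Let $m^*(\nu)$ be the least efficient size for $G_\nu$ that is not congruent to $0$ or $\pm1$ modulo $\nu$. Theorems~\ref{th-product}, \ref{th-prime} and \ref{th-main} give
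\[
\nu^{1.01}<m^*(\nu)\le\binom\nu3\quad\text{for large multiples $\nu$ of 12},
\]
and
\[
b_p\le m^*(4p)\le\binom{4p}p\quad\text{for primes $p\ge5$}.
\]
Thus $m^*$ grows polynomially along the first sequence and exponentially along the second. We have not optimized the exponent $1.01$, nor computed $\nu_0$.

The results concern exact attainment of (\ref{eq-bound}). They do not exclude a design of smaller trace being universally optimal within its own class. The loss in Corollary~\ref{cor-worse} is also limited: the design consisting of all sets of size $m$ has $C=(1-1/m)(2^n-1)^{-1}I$, so the best design loses less than a fraction $1/m$. Finally, our models are large. Corollary~\ref{cor-join} shows that linearly many factors suffice to produce gaps, but the smallest example obtained here has 92378 factors. We do not know the least $n$ for which some multiple $m$ of 4 is efficient while $m+4\le2^n$ is not.

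\end{document}
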